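# How Many Sensors Can Skip Observations for Free? Minimax Quickest Change Detection with Weak Sensors and No Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** A change affects every sensor of a network, and each sensor decides from its own data when to take observations. Banerjee and Veeravalli showed that, in a fixed network, any fixed fraction of the pre-change observations can be skipped with no first-order increase in delay as the false alarm rate $\alpha$ goes to zero. We determine how far this extends when a fixed Kullback–Leibler divergence $I$ is shared among $L=L(\alpha)$ independent sensors. We assume a uniform second moment bound, $\log L=o(|\log\alpha|)$, and duty cycle constraints that are bounded away from 0 and 1 and measured up to the false alarm. If sensor $\ell$ holds the share $d_\ell$ of $I$, the optimal Lorden and Pollak delays exceed $|\log\alpha|/I$ by an amount of order $\sum_\ell\min\{1,d_\ell|\log\alpha|\}$, up to an additive $O(\log(L|\log\alpha|))$. For identical sensors, skipping is therefore free if and only if $L=o(|\log\alpha|)$. For Lorden's delay we also find the exact first-order term for every such network, in terms of a risk-sensitive control problem for one sensor. The lower bounds allow arbitrary messages, and the upper bounds use one bit per sensor per time slot.

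## 1. INTRODUCTION

Battery-powered sensors that watch for a rare event, such as a leak or a crack in a structure, spend most of their energy before anything happens. A natural remedy is to let each sensor sleep unless its own data look suspicious. Banerjee and Veeravalli (2014a) proved that this remedy is free to first order. Their DE-All algorithm uses no feedback and meets any fixed duty cycle constraints. Yet its delay is asymptotic to $A/I$, the delay of the Centralized CuSum algorithm. Here $A=|\log\alpha|$, and $I$ is the total Kullback–Leibler divergence.

Their limit keeps the network fixed, so every sensor has ample time to notice the change before the fusion center stops. Networks are often deployed for the opposite reason, that no single sensor is good enough. A sensor with a share $d_\ell$ of $I$ collects about $d_\ell A$ nats in time $A/I$. With ten equal sensors, as in their simulations, and $\alpha=10^{-4}$, this is less than one nat.

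In this paper we keep $I$ fixed and let the number and quality of the sensors vary with $\alpha$. Under the assumptions of Section 2, we prove three results.

1. Up to logarithmic terms, the least possible excess over $A/I$ has the order of
$$L_{\rm eff}=\sum_{\ell=1}^L\min\{1,d_\ell A\}.$$
This holds for the criteria of Lorden (1971) and Pollak (1985). Thus skipping is free exactly when $L_{\rm eff}=o(A)$.

2. The optimal Lorden delay is asymptotic to the least $n$ with $\sum_\ell\Phi_\ell(n)\ge A$, where $\Phi_\ell$ is the value of a one-sensor problem. That problem uses an exponential average over pre-change histories, although Lorden's criterion takes the worst history.

3. For identical Gaussian sensors with duty cycle $\beta$ and $A/L\to\rho$, we give closed-form bounds that are sharp as $\beta\to0$. In that limit skipping multiplies the Lorden delay by about $\sqrt{2/(\beta\rho)}$.

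## 2. Problem Formulation

Sensor $\ell\in\{1,\dots,L\}$ has access to observations $X_{k,\ell}$, $k\ge1$. These are independent over $k$ and $\ell$, with density $f_{0,\ell}$ for $k<\gamma$ and $f_{1,\ell}$ for $k\ge\gamma$. The two densities are known and mutually absolutely continuous. We write $\mathbb P_\gamma$ for this law and $\mathbb P_\infty$ for the law with no change. Let
$$\Lambda_{k,\ell}=\log\frac{f_{1,\ell}(X_{k,\ell})}{f_{0,\ell}(X_{k,\ell})},\qquad I_\ell=\mathbb E_1\Lambda_{1,\ell}>0,\qquad I=\sum_\ell I_\ell,\qquad d_\ell=I_\ell/I .$$

The indicator $S_{k,\ell}$ equals 1 if $X_{k,\ell}$ is taken. It is a function of $k$ and of the observations that sensor $\ell$ took earlier. We call this rule a *sampling law*. Since there is no feedback, it is defined for all $k$. Let $\mathcal F_k$ be generated by the observations taken in the network up to time $k$, and put
$$N_\ell[j,k]=\sum_{i=j}^kS_{i,\ell},\qquad Z_\ell[j,k]=\sum_{i=j}^kS_{i,\ell}\Lambda_{i,\ell},\qquad Z=\sum_\ell Z_\ell .$$

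A *policy* consists of $L$ sampling laws and an $\{\mathcal F_k\}$-stopping time $\tau$. It is *binary* if each sensor sends one bit per slot, computed from its own information, and $\tau$ is a stopping time of these bits. The delay metrics are
$$\mathsf{WADD}=\sup_\gamma\operatorname{ess\,sup}\mathbb E_\gamma[(\tau-\gamma)^+\mid\mathcal F_{\gamma-1}],\qquad \mathsf{CADD}=\sup_\gamma\mathbb E_\gamma[\tau-\gamma\mid\tau\ge\gamma].$$
A policy is *admissible* if
$$e^A\le\mathbb E_\infty\tau<\infty,\qquad \mathbb E_\infty N_\ell[1,\tau]\le\beta_\ell\,\mathbb E_\infty\tau\quad\text{for all }\ell. \tag{2.1}$$

The second constraint needs a comment. Banerjee and Veeravalli (2014a) require
$$\limsup_{m\to\infty}m^{-1}\mathbb E_\infty N_\ell[1,m]\le\beta_\ell. \tag{2.2}$$
Read literally, (2.2) can be evaded. A policy may sample everything up to a very late fixed time, stop then at the latest, and never sample again. By the renewal reward theorem, (2.1) is the constraint (2.2) for a system that restarts after each false alarm. The policies that we construct satisfy both (2.1) and (2.2).

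**Problem 2.1.** Find the infima $\mathsf{WADD}^*$ and $\mathsf{CADD}^*$ over admissible policies as $\alpha\to0$.

The number $L$, the densities and the $\beta_\ell$ may depend on $\alpha$, subject to the following assumptions.

- **(A1)** $I$ is fixed, and $\mathbb E_1\Lambda_{1,\ell}^2\le C_0I_\ell$ for a fixed $C_0$ and all $\ell$.
- **(A2)** $c_0\le\beta_\ell\le1-c_0$ for a fixed $c_0>0$ and all $\ell$.
- **(A3)** $\log L=o(A)$.

Assumption (A1) holds for every fixed network with finite second moments. It also holds for Gaussian mean shifts, however $I$ is divided. The positive constants $c,C,C_1$ depend only on $I,C_0,c_0$, and on $\varepsilon$ when one has been fixed. All estimates are for sufficiently large $A$.

We use three standard facts. First, given the past, the sensors evolve independently. Second, $e^{Z[\gamma,k]}$ is the likelihood ratio of $\mathbb P_\gamma$ to $\mathbb P_\infty$ on $\mathcal F_k$, and under $\mathbb P_\gamma$
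$$Z[\gamma,k]=\sum_\ell I_\ell N_\ell[\gamma,k]+M[\gamma,k]. \tag{2.3}$$
Here $M$ is a martingale whose variance, given $\mathcal F_{\gamma-1}$, is at most $C_0I(k-\gamma+1)$. Third, Pinsker's inequality for the data of one sensor gives, for $\nu<\gamma$ and $u\ge0$,
$$\mathbb P_\gamma(S_{\gamma+u,\ell}=1\mid\mathcal F_\nu)\le\mathbb P_\infty(S_{\gamma+u,\ell}=1\mid\mathcal F_\nu)+\sqrt{I_\ell u/2}. \tag{2.4}$$

## 3. Sampling Constraints in Sensor Networks: Existing Literature

The DE-All algorithm combines the DE-CuSum sampling law of Banerjee and Veeravalli (2013) with the unanimous fusion rule of Mei (2005). For a fixed network with finite third moments, its Lorden delay is at most $A/I+O(\sqrt A)$. Banerjee and Veeravalli (2014b) treat an unknown set of affected sensors, again in a fixed network.

Growing networks appear in Fellouris and Moustakides (2012), who limit communication, and in Chan (2017), who studies sparse changes. In both, every observation is taken. In Premkumar and Kumar (2008) and Xu et al. (2021), a central controller decides what to sample. Halme and Koivunen (2026) survey this line of work.

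For one stream, Cao (2026) proves that a vanishing sampling budget costs a delay of the order of its reciprocal. He also shows that a budget on the unstopped policy can be evaded under a mean run length constraint. The loss studied here has a different cause. It occurs at fixed duty cycles and disappears under central control.

Our lower bounds build on the change of measure of Lai (1998), and they average over change points, as Cao (2026) also does. State-dependent weights have been used to equalize worst-case performance for Markov data by Moustakides (2015). Algorithm 5.2 uses a related idea.

## 4. The Single-Sensor Problem

We fix a sensor and drop the index $\ell$ from $S,N,X$. The lemmas of this section are proved in Section 8.4.

The following law is a variant of DE-CuSum with a bounded score.

**Algorithm 4.1 (Wake-up law).** Fix a score function $g$ and $\mu>0$, and let $W_0=0$.

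1. If $W_{k-1}\ge0$, take $X_k$ and set $W_k=W_{k-1}+g(X_k)$.
2. Otherwise skip $X_k$ and set $W_k=W_{k-1}+\mu$.

Let $K$ be the total number of slots skipped from time $\gamma$ on.

**Lemma 4.1.** *Suppose $|g|\le h$, $\mathbb E_\infty g(X_1)=-\Delta<0$, and $\mathbb E_1e^{-\lambda g(X_1)}\le1$ for some $\lambda>0$. For every stopping time $\tau$ of finite mean and every $j\ge1$,*
$$\mathbb E_\infty N[1,\tau]\le\frac{\mu\mathbb E_\infty\tau+h}{\mu+\Delta},\qquad \mathbb P_\gamma(K\ge j\mid\mathcal F_{\gamma-1})\le e^{\lambda h-\lambda\mu(j-1)}. \tag{4.1}$$
*Under (A1) and (A2), $g$ and $\mu$ can be chosen so that*
$$\mathbb E_\infty N[1,\tau]\le\tfrac12\beta_\ell\mathbb E_\infty\tau+C_1/I_\ell,\qquad I_\ell\,\mathbb E_\gamma[K\mid\mathcal F_{\gamma-1}]\le C_1. \tag{4.2}$$

For an arbitrary sampling law and a window length $n$, define
$$J_{\gamma,\ell}=I_\ell\,\mathbb E_\gamma\big[N[\gamma,\gamma+n-1]\mid\mathcal F_{\gamma-1}\big],\qquad V_{\gamma,\ell}=-\log\mathbb E_\infty e^{-J_{\gamma,\ell}}.$$
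Thus $J_{\gamma,\ell}$ is the information that the sensor expects to collect in $n$ slots if the change occurs at $\gamma$. It is a function of the sensor's own past. Both $J_{\gamma,\ell}$ and $V_{\gamma,\ell}$ lie in $[0,I_\ell n]$. Let
$$\Phi_\ell(n)=\sup\ \limsup_{m\to\infty}\frac1m\sum_{\gamma=1}^mV_{\gamma,\ell}, \tag{4.3}$$
where the supremum is over sampling laws satisfying (2.2). This problem involves no stopping time, no false alarm constraint and no other sensor.

**Lemma 4.2.** *Under (A1) and (A2), for integers $n\ge1$ and $r\ge0$:*

*(a)* $\max\{I_\ell\lfloor\beta_\ell n\rfloor,\ I_\ell n-C_1\}\le\Phi_\ell(n)\le I_\ell n\min\{1,\ \beta_\ell+\sqrt{I_\ell n}\}$;

*(b)* $\Phi_\ell(n+r)\ge\Phi_\ell(n)+I_\ell\lfloor\beta_\ell r\rfloor$.

A *segment law* of length $m\ge n$ is a sampling law for the slots $1,\dots,m$. Its *cost* is $\mathbb E_\infty N[1,m]/m$, and its *value* is $m^{-1}\sum_{\gamma=1}^{m-n+1}V_{\gamma,\ell}$. A *random segment law* depends on a random parameter. Its cost and value are computed with the parameter fixed, so they are random variables.

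**Lemma 4.3.** *Let $m\ge n$ and $0<\delta<1/2$.*

*(a) A random segment law with mean cost at most $(1+\delta)\beta_\ell$ has mean value at most $(1+\delta)\Phi_\ell(n)$.*

*(b) Some random segment law has mean cost at most $(1-\delta)\beta_\ell$ and mean value at least $(1-2\delta)\Phi_\ell(n)-I_\ell n^2/m$.*

## 5. Two Binary Policies

To encode a real number $z$, clip it to $[-A^2,2LA^2]$ and round down to a multiple of $1/(AL)$. Call the result $q(z)$. It can be sent in $b=\lceil\log_2(4L^2A^3)\rceil$ bits, and $b=o(A)$ by (A3). Moreover,
$$e^{q(z)}\le e^z+e^{-A^2},\qquad \sum_{\ell=1}^Lq(z_\ell)\ge\min\Big\{\sum_{\ell=1}^Lz_\ell,\ A^2\Big\}-\frac1A. \tag{5.1}$$
For the second inequality, note that if some $z_\ell$ is clipped from above, the clipped values sum to at least $A^2$.

Both policies below stop at time $\lceil2e^A\rceil$ if they have not stopped earlier. They therefore meet the first constraint in (2.1) provided that, before this truncation,
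$$\mathbb P_\infty(\tau\le k)\le ke^{-A}/2\quad\text{for all }k. \tag{5.2}$$
Indeed, the truncated mean is then at least $\int_0^{2e^A}(1-xe^{-A}/2)\,dx=e^A$.

**Algorithm 5.1 (Block CuSum).** Divide time into blocks of $b$ slots.

1. A sensor with $d_\ell A>1$ uses a wake-up law satisfying (4.2). Every other sensor takes the first $\lfloor\beta_\ell b/2\rfloor$ observations of each block.
2. Let $z_{j,\ell}$ be the log likelihood ratio of the observations that sensor $\ell$ takes in block $j$. It sends $q(z_{j,\ell})$ during block $j+1$.
3. The fusion center forms $\zeta_j=\sum_\ell q(z_{j,\ell})-1/A$. It stops as soon as $\zeta_i+\dots+\zeta_j\ge A$ for some $i\le j$.

**Algorithm 5.2 (Predicted-information test).** Fix sampling laws, a window length $n$ and $\delta>0$. For each $\gamma\in\{1,b+1,2b+1,\dots\}$, do the following.

1. At time $\gamma+n-1$, sensor $\ell$ computes
$$U_{\gamma,\ell}=Z_\ell[\gamma,\gamma+n-1]-J_{\gamma,\ell}.$$
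It sends $q(U_{\gamma,\ell})$ in the next $b$ slots.
2. The fusion center stops if $\sum_\ell q(U_{\gamma,\ell})\ge-\delta A$.

The second policy asks whether the evidence is about as large as a change at $\gamma$ would have produced, given the states of the sensors at that time. After a history that leaves unusually many sensors asleep, it demands less evidence. This costs few false alarms, because such a history is rare.

## 6. The Minimax Delay

**Theorem 6.1.** *Assume (A1)–(A3). For all sufficiently small $\alpha$,*
$$cL_{\rm eff}-C\log A\ \le\ \mathsf{CADD}^*-\frac AI\ \le\ \mathsf{WADD}^*-\frac AI\ \le\ C\big(L_{\rm eff}+\log(AL)\big).$$
*The upper bound is attained by Algorithm 5.1.*

**Theorem 6.2.** *Assume (A1)–(A3), and let $n^*=\min\{n:\sum_\ell\Phi_\ell(n)\ge A\}$. As $\alpha\to0$,*
$$\mathsf{WADD}^*=(1+o(1))\,n^*.$$
*The same holds for the infimum over admissible binary policies.*

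The proofs are in Section 8. By Lemma 4.2(a), $A/I\le n^*\le CA$.

**Corollary 6.1.** *Assume (A1)–(A3).*

*(a) Each of $\mathsf{WADD}^*\sim A/I$ and $\mathsf{CADD}^*\sim A/I$ holds if and only if $L_{\rm eff}=o(A)$. For identical sensors this means $L=o(A)$.*

*(b) Let $\beta_\ell=\beta$ be fixed. Suppose that $\min d_\ell A\to\infty$ over one group of sensors and $\max d_\ell A\to0$ over another, and that the shares of the two groups tend to $w$ and $1-w$. Then*
$$\mathsf{WADD}^*\sim\frac{A}{I\,(w+\beta(1-w))}.$$

*Proof.* Part (a) follows from Theorem 6.1. For (b), let $n$ be of order $A$. By Lemma 4.2(a), $\Phi_\ell(n)/(I_\ell n)$ tends uniformly to 1 in the first group and to $\beta$ in the second. The remaining sensors contribute $o(A)$ to $\sum_\ell\Phi_\ell(n)$. Now apply Theorem 6.2. ∎

In particular, identical sensors with $L/A\to\infty$ have $\mathsf{WADD}^*\sim A/(\beta I)$. This is the delay of periodic sampling, so adaptive sampling gains nothing to first order.

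These losses come from local control. Theorem 6.1 with $L=1$ applies to the vector of all observations, which satisfies (A1) with the constant $C_0+I$. Hence a controller that sees all samples and switches the sensors together achieves $A/I+O(\log A)$.

## 7. Gaussian Networks

Let $f_{0,\ell}=\mathcal N(0,1)$ and $f_{1,\ell}=\mathcal N(\sqrt{2I_\ell},1)$, and let $\beta_\ell=\beta\in(0,1)$ be fixed. We first give two examples with unequal sensors.

- Let $d_\ell\propto\ell^{-s}$ with $s>1$, and let $A^{1/s}\le L\le A^{O(1)}$. Then $L_{\rm eff}$ has order $A^{1/s}$, and so does the optimal excess delay. For $s<2$, no policy retains the $O(\sqrt A)$ guarantee of DE-All.
- Let $d_\ell\propto1/\ell$, as for an inverse square law in the plane, and let $L=\lceil A^\kappa\rceil$ with $\kappa>1$. Corollary 6.1(b) applies to the groups $\ell\le A/\log^2A$ and $\ell\ge A$, with $w=1/\kappa$. Skipping multiplies the Lorden delay by $\kappa/(1+\beta(\kappa-1))$.

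For identical sensors at the critical size, put
$$F(t)=\int_0^t(1-e^{-\beta x})\,dx=t-\frac{1-e^{-\beta t}}\beta .$$

**Theorem 7.1.** *Let the Gaussian sensors be identical, with $A/L\to\rho\in(0,\infty)$. Let $t_0$ solve $F(t_0)=\rho$, and suppose $t_0>1$. Then*
$$\frac{t_0-1-\log t_0}{\rho}\le\liminf_{\alpha\to0}\frac{\mathsf{WADD}^*}{A/I}\le\limsup_{\alpha\to0}\frac{\mathsf{WADD}^*}{A/I}\le\frac{t_0}\rho .$$

As $\beta\to0$ with $\rho$ fixed, $t_0\sim\sqrt{2\rho/\beta}$, so both bounds are asymptotic to $\sqrt{2/(\beta\rho)}$. For $\rho=1$ and $\beta=0.01$, the limiting factor lies between 10.8 and 14.5. It is 100 for periodic sampling and 1 under central control.

*Proof.* Here $I_1=I/L\to0$. We drop the sensor index from the other quantities.

*Upper bound.* Let $nI_1\to t>t_0$. Use the wake-up law with $g$ equal to $\Lambda$ clipped to $[-h,h]$, where $h=I_1^{1/4}$. Since $\Lambda\sim\mathcal N(\pm I_1,2I_1)$, we have
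$$\mathbb E_1g=-\mathbb E_\infty g=\Delta\sim I_1,\qquad \mathbb E_1g^2\le2I_1+I_1^2.$$
For $0<\lambda\le1$ we have $e^{-\lambda g}\le1-\lambda g+\lambda^2g^2e^h/2$. Hence $\mathbb E_1e^{-\lambda g}\le1$ for some $\lambda\to1$. Take $\mu=\beta\Delta$. By (4.1), the law satisfies (2.2), and uniformly over $\gamma$ and histories,
$$J_\gamma\ge I_1n-I_1\sum_{j=1}^ne^{\lambda h-\lambda\mu(j-1)}\longrightarrow F(t)>\rho .$$
Thus $L\Phi(n)\ge A$ eventually, and $\limsup n^*I_1\le t_0$.

*Lower bound.* Consider any law satisfying (2.2), and let $a>0$. A change of measure and Jensen's inequality give
$$1-(1-e^{-a})\mathbb P_\gamma(S_{\gamma+u}=1)=\mathbb E_\infty e^{Z[\gamma,\gamma+u-1]-aS_{\gamma+u}}\ge e^{-I_1\mathbb E_\infty N[\gamma,\gamma+u-1]-a\mathbb E_\infty S_{\gamma+u}}.$$
Average over $\gamma\le m$, apply Jensen's inequality again, and let $m\to\infty$. The limit inferior of the averaged right side is at least $e^{-\beta(I_1u+a)}$. Since $V_\gamma\le\mathbb E_\infty J_\gamma=I_1\sum_{u<n}\mathbb P_\gamma(S_{\gamma+u}=1)$, we get, for every $n$,
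$$\Phi(n)\le\frac{I_1}{1-e^{-a}}\sum_{u=0}^{n-1}\big(1-e^{-\beta(I_1u+a)}\big)\le\frac{F(nI_1+a)}{1-e^{-a}}.$$
The function $F$ is convex and increasing with $F(0)=0$, so $F((1-e^{-a})t_0)\le(1-e^{-a})\rho$. Therefore $\liminf n^*I_1\ge(1-e^{-a})t_0-a$. Take $a=\log t_0$.

Both bounds now follow from Theorem 6.2, because $I_1A/I\to\rho$. ∎

## 8. Proofs of Theorems 6.1 and 6.2

Throughout this section, $m=\lceil A^3\rceil$, except in Section 8.4.

### 8.1. A typical pre-change segment

Fix an admissible policy. Choose $\nu\in\{0,m,2m,\dots\}$ with probability $\mathbb P_\infty(\tau>\nu)/\mathbb E_\infty\lceil\tau/m\rceil$. Then draw the history up to time $\nu$ from $\mathbb P_\infty(\cdot\mid\tau>\nu)$. Write $\bar{\mathbb E}$ for the average over these two choices, and let
$$p=\mathbb P_\infty(\tau\le\nu+m\mid\mathcal F_\nu),\qquad \pi_\ell=m^{-1}\mathbb E_\infty\big[N_\ell[\nu+1,\nu+m]\mid\mathcal F_\nu\big].$$
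Summing over $\nu$ and using (2.1) gives
$$\bar{\mathbb E}p=\frac1{\mathbb E_\infty\lceil\tau/m\rceil}\le me^{-A},\qquad \bar{\mathbb E}\pi_\ell=\frac{\mathbb E_\infty N_\ell[1,m\lceil\tau/m\rceil]}{m\,\mathbb E_\infty\lceil\tau/m\rceil}\le\beta_\ell+me^{-A}. \tag{8.1}$$

### 8.2. Proof of Theorem 6.1

The middle inequality holds because $\mathsf{CADD}\le\mathsf{WADD}$.

**Lower bound.** Let an admissible policy have $\mathsf{CADD}=D$. Since $L_{\rm eff}\le A$, we may assume $D\le A/I+A$. Put $n_0=\lfloor A/(2I)\rfloor$ and $n_1=\lceil A^2\rceil$.

After drawing $\nu$ and the history, draw $\gamma$ uniformly from $\{\nu+1,\dots,\nu+m-n_1+1\}$. Continue the observations under $\mathbb P_\gamma$ to obtain a law $\bar{\mathbb P}_1$, and under $\mathbb P_\infty$ to obtain $\bar{\mathbb P}_0$. Let $T=(\tau-\gamma+1)^+$ and $\sigma=\min\{T,n_1\}$. Then
$$\bar{\mathbb E}_1T\le D+1,\qquad \bar{\mathbb P}_1(T>n_1)=O(1/A),\qquad \bar{\mathbb P}_0(T\le n_1)\le me^{-A}.$$

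Let $Y_k=\sum_\ell I_\ell\,(k-N_\ell[\gamma,\gamma+k-1])$ be the information skipped in the first $k$ post-change slots. By (2.3), the divergence of $\bar{\mathbb P}_1$ from $\bar{\mathbb P}_0$ on the data up to time $\gamma-1+\sigma$ is $\bar{\mathbb E}_1[I\sigma-Y_\sigma]$. Data processing for the event $\{T\le n_1\}$ bounds it below by $(1-O(1/A))(A-\log m)-\log2$. Hence
$$I(D+1)\ge A-C\log A+\bar{\mathbb E}_1Y_\sigma. \tag{8.2}$$

Since $In_0\le A/2$, a change of measure, (2.3) and Chebyshev's inequality give
$$\bar{\mathbb P}_1(T<n_0)\le e^{3A/4}me^{-A}+\bar{\mathbb P}_1\big(M[\gamma,\gamma+n_0-1]>A/4\big)=O(1/A).$$
Also $Y_k$ is nondecreasing and $Y_{n_0}\le A/2$. Therefore $\bar{\mathbb E}_1Y_\sigma\ge\bar{\mathbb E}_1Y_{n_0}-C$.

For $u<n_0$, (8.1) and (A2) give
$$\bar{\mathbb P}_0(S_{\gamma+u,\ell}=1)\le\frac{m\,\bar{\mathbb E}\pi_\ell}{m-n_1+1}\le1-\frac{c_0}2.$$
By (2.4), $\bar{\mathbb P}_1(S_{\gamma+u,\ell}=0)\ge c_0/4$ if in addition $u\le c_0^2/(8I_\ell)$. Thus
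$$\bar{\mathbb E}_1Y_{n_0}\ge\frac{c_0}4\sum_\ell\min\{I_\ell n_0,\ c_0^2/8\}\ge cL_{\rm eff}.$$
With (8.2), this proves the lower bound.

**Upper bound.** Consider Algorithm 5.1. By (5.1),
$$\mathbb E_\infty[e^{\zeta_j}\mid\text{earlier blocks}]\le(1+e^{-A^2})^Le^{-1/A}\le1.$$
By Ville's inequality, each starting block $i$ produces an alarm with probability at most $e^{-A}$. As $b\ge2$, (5.2) follows.

Call a sensor *large* if $d_\ell A>1$, and *small* otherwise. Large sensors meet their duty cycle constraints by (4.2), since $C_1/I_\ell\le CA$ and $\mathbb E_\infty\tau\ge e^A$. Small sensors have $N_\ell[1,\tau]\le\beta_\ell(\tau+b)/2$, so they meet theirs too. The policy is admissible.

Let $L_1$ be the number of large sensors, and let $I_s$ be the total divergence of the small ones. Then $L_{\rm eff}=L_1+AI_s/I$. Condition on $\mathcal F_{\gamma-1}$, and number the blocks from the first one that starts at or after $\gamma$.

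Let $z_j=\sum_\ell z_{j,\ell}$, and let $z_j'$ be the same sum with the skipped observations of the large sensors put back. The $z'_j$ are i.i.d., with variance at most $C_0Ib$ and mean $bI'$, where
$$\max\{I-I_s,\ c_0I/4\}\le I'\le I.$$
Put $G=\sup_{j\ge0}\sum_{i\le j}(z_i'-z_i)$. These partial sums add up the skipped log likelihood ratios of the large sensors. By (4.2), their compensator has total mean at most $C_1L_1$, and their martingale part has total variance at most $C_0C_1L_1$. Doob's inequality gives $\mathbb E_\gamma G\le CL_1$.

By (5.1), either block $j$ triggers an alarm by itself, or $\zeta_j\ge z_j-2/A$. So an alarm is triggered once the random walk $R_j=\sum_{i\le j}(z_i'-2/A)$ reaches $A+G$. Its drift is $v=bI'-2/A$.

We use two classical bounds for a random walk with steps distributed as $\xi$.

- If $\mathbb E\xi>0$, the mean overshoot of any nonnegative level is at most $\mathbb E\xi^2/\mathbb E\xi$ (Lorden, 1970).
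- If $\mathbb E\xi<0$, the mean of the maximum is at most $\operatorname{Var}\xi/(2|\mathbb E\xi|)$ (Kingman, 1962).

Let $j_1$ be the first $j$ with $R_j>A$, and let $G'=\sup_{j\ge0}(jv/2-R_{j_1+j}+R_{j_1})$. These bounds and Wald's identity give $v\,\mathbb E_\gamma j_1\le A+Cb$ and $\mathbb E_\gamma G'\le C$.

The walk reaches $A+G$ within $j_1+1+2(G+G')/v$ blocks. Allowing one block for alignment and one for transmission, we obtain
$$\mathsf{WADD}\le\frac bv\,(A+Cb+CL_1)+3b\le\frac A{I'}+C(L_1+b).$$
Finally, $A/I'-A/I\le CAI_s/I$ and $b\le C\log(AL)$. ∎

### 8.3. Proof of Theorem 6.2

Fix $0<\varepsilon<1$. Call a sensor *strong* if $I_\ell>A^{-1/4}$, and *weak* otherwise. There are at most $IA^{1/4}$ strong sensors. For $n=O(A)$ we have
$$\sum_{\rm weak}(I_\ell n)^2=O(A^{7/4}),\qquad \sum_{\rm strong}I_\ell n\le\sum_{\rm strong}\Phi_\ell(n)+O(A^{1/4}). \tag{8.3}$$
The second bound is from Lemma 4.2(a).

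**Lower bound.** Let an admissible policy have $\mathsf{WADD}=D$. We may assume $D\le n^*$. Put $n=\lfloor(1+\varepsilon)D\rfloor+1$. By Markov's inequality, for every $\gamma$ and almost every history,
$$\mathbb P_\gamma(\tau<\gamma+n\mid\mathcal F_{\gamma-1})\ge\varepsilon/2 .$$
Let $H_\gamma=\sum_{\rm weak}J_{\gamma,\ell}+\sum_{\rm strong}I_\ell n$. By (2.3),
$$Z[\gamma,\gamma+n-1]\le H_\gamma+M[\gamma,\gamma+n-1]+\sum_{\rm weak}\big(I_\ell N_\ell[\gamma,\gamma+n-1]-J_{\gamma,\ell}\big).$$
Given $\mathcal F_{\gamma-1}$, the last two terms have mean zero. Their variances are $O(A^{7/4})$, by (2.3), independence of the sensors and (8.3). Hence $Z[\gamma,\gamma+n-1]\le H_\gamma+A^{0.9}$ with conditional probability $1-o(1)$, uniformly. A change of measure now gives
$$\mathbb P_\infty(\tau<\gamma+n\mid\mathcal F_{\gamma-1})\ge\frac\varepsilon3\,e^{-H_\gamma-A^{0.9}}. \tag{8.4}$$

Take $\nu$ and the history as in Section 8.1, and let $\nu<\gamma\le\nu+m-n+1$. Define
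$$V^\nu_{\gamma,\ell}=-\log\mathbb E_\infty[e^{-J_{\gamma,\ell}}\mid\mathcal F_\nu].$$
Given $\mathcal F_\nu$, the $J_{\gamma,\ell}$ are independent over $\ell$. This step uses the absence of feedback. Taking the conditional expectation of (8.4) given $\mathcal F_\nu$ yields
$$\sum_{\rm weak}V^\nu_{\gamma,\ell}+\sum_{\rm strong}I_\ell n\ge-\log p-A^{0.9}-\log(3/\varepsilon).$$
Average over these $\gamma$ and apply $\bar{\mathbb E}$. By Jensen's inequality and (8.1), $\bar{\mathbb E}[-\log p]\ge A-\log m$.

The continuation of sensor $\ell$'s law after time $\nu$ is a random segment law. Its cost is $\pi_\ell$, and its value is $m^{-1}\sum_\gamma V^\nu_{\gamma,\ell}$. Lemma 4.3(a) with $\delta=me^{-A}/c_0$, together with (8.3) and $n/m\to0$, gives
$$\sum_\ell\Phi_\ell(n)\ge A-o(A).$$
By Lemma 4.2(b), $n^*\le n+o(A)$. Thus $(1+\varepsilon)D\ge n^*-o(A)$, uniformly over admissible policies.

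**Upper bound.** Put $n=n^*+\lceil\varepsilon A\rceil$. By Lemma 4.2(b), $\sum_\ell\Phi_\ell(n)\ge(1+c_0I\varepsilon)A-I$. Fix $\delta>0$ with $(1-2\delta)(1+c_0I\varepsilon)>1+5\delta$.

*Step 1: the sampling laws.* Strong sensors use a wake-up law satisfying (4.2). For them, $V_{\gamma,\ell}\ge I_\ell n-C_1\ge\Phi_\ell(n)-C_1$ for all $\gamma$.

The weak sensors must be staggered so that no change point is unfavorable. Independently for each of them, draw $m$ i.i.d. segment laws of length $m$ from Lemma 4.3(b), and an offset $s$ uniform on $\{0,\dots,m-1\}$. The sensor takes its first $s$ observations. It then runs the $m$ segment laws cyclically, forgetting its data at the start of each.

Extend this cyclic arrangement backward over the first $s$ slots. If the window $[\gamma,\gamma+n-1]$ lies in one segment, let $V'_{\gamma,\ell}$ be the corresponding $V$ of that segment law. Otherwise let $V'_{\gamma,\ell}=0$. Then $V_{\gamma,\ell}\ge V'_{\gamma,\ell}$, since a window within the first $s$ slots is fully sampled.

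The $V'_{\gamma,\ell}$ have period $m^2$ in $\gamma$ and lie in $[0,I_\ell n]$. They are independent over $\ell$, and their means are the mean values in Lemma 4.3(b). Hoeffding's inequality gives two bounds.

- For each $\gamma$, the sum $\sum_{\rm weak}V'_{\gamma,\ell}$ falls $\delta A$ below its mean with probability at most $e^{-cA^{1/4}}$, by (8.3).
- For each weak sensor, the average cost of its $m$ segment laws exceeds $(1-\delta/2)\beta_\ell$ with probability at most $e^{-cm}$.

Since $m^2e^{-cA^{1/4}}+Le^{-cm}\to0$, some realization avoids all these events. Fix it. The resulting laws are deterministic, and
$$\sum_\ell V_{\gamma,\ell}\ge(1+3\delta)A\quad\text{for every }\gamma. \tag{8.5}$$
Run Algorithm 5.2 with these laws.

*Step 2: admissibility.* We have $\mathbb E_\infty e^{U_{\gamma,\ell}}=e^{-V_{\gamma,\ell}}$ and $V_{\gamma,\ell}\le A^2/2$. By (5.1), independence and (8.5), each test raises a false alarm with probability at most
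$$e^{\delta A}\prod_\ell e^{-V_{\gamma,\ell}}\big(1+e^{-A^2/2}\big)\le e^{-A}/2 .$$
Hence (5.2) holds.

Strong sensors meet their duty cycle constraints by (4.2). For a weak sensor, the number of samples in a cycle is independent of the event that $\tau$ has not occurred before the cycle starts. Therefore
$$\mathbb E_\infty N_\ell[1,\tau]\le m+(1-\delta/2)\beta_\ell(\mathbb E_\infty\tau+m^2)\le\beta_\ell\mathbb E_\infty\tau .$$

*Step 3: delay.* Let the change occur at $\gamma_0$, and consider a test with $\gamma\ge\gamma_0$. Given $\mathcal F_{\gamma-1}$, the later data have the same law as under $\mathbb P_\gamma$. So $\sum_\ell U_{\gamma,\ell}$ has conditional mean zero.

Its conditional variance is $O(A^{7/4})$. The martingale and the weak sensors are covered by (2.3) and (8.3). For a strong sensor, the variance of $I_\ell N_\ell[\gamma,\gamma+n-1]$ is at most the second moment of $I_\ell\min\{K,n\}$, which is at most $C_1I_\ell n$ by (4.2).

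By Chebyshev's inequality and (5.1), the test fails to stop with conditional probability $O(A^{-1/4})$, whatever the history. Now use the first test with $\gamma\ge\gamma_0$ and the later tests at spacing $b\lceil n/b\rceil$. Their windows are disjoint, so the number of failures before the first success has conditional mean $O(A^{-1/4})$. Hence
$$\mathsf{WADD}\le n+2b+O(A^{3/4})=n^*+\varepsilon A+o(A).$$
Since $n^*\ge A/I$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### 8.4. Proofs of the lemmas

*Proof of Lemma 4.1.* We always have $W_k\ge-h$. Under $\mathbb P_\infty$, the process $W_k+(\mu+\Delta)N[1,k]-\mu k$ is a martingale with bounded increments. Optional stopping gives the first bound in (4.1).

Just before the $j$th post-change skip, $W$ is negative. At that moment the post-change scores must sum to less than $h-(j-1)\mu$. The exponential of $-\lambda$ times their sum is a $\mathbb P_\gamma$-supermartingale, so Ville's inequality gives the second bound.

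For (4.2), take $g=(f_1-f_0)/(f_1+f_0)$ and $h=1$. Direct integration gives
$$\mathbb E_1g=-\mathbb E_\infty g=\Delta=\frac12\mathbb E_1\frac{(1-e^{-\Lambda})^2}{1+e^{-\Lambda}},\qquad \mathbb E_1g^2\le2\Delta .$$
Since $e^{-g/2}\le1-g/2+g^2/4$, we may take $\lambda=1/2$.

Next, $I_\ell=\mathbb E_1[\Lambda-1+e^{-\Lambda}]$. For $x\le2C_0$, the function $x-1+e^{-x}$ is at most $C(1-e^{-x})^2/(1+e^{-x})$, because the ratio is continuous and has finite limits at $0$ and $-\infty$. For $x>2C_0$, it is at most $x^2/(2C_0)$. By (A1), $I_\ell\le C\Delta+I_\ell/2$, so $\Delta\ge cI_\ell$.

Take $\mu=\beta_\ell\Delta/2$. Then (4.1) gives $\mathbb E_\infty N[1,\tau]\le\frac12\beta_\ell\mathbb E_\infty\tau+1/\Delta$ and $\mathbb E_\gamma[K\mid\mathcal F_{\gamma-1}]\le2+4/\mu$. These imply (4.2). ∎

*Proof of Lemma 4.2.* (a) For the lower bounds, use a law of period $n$ that takes $\lfloor\beta_\ell n\rfloor$ observations per period, or use (4.2). For the upper bound, Jensen's inequality gives $V_{\gamma,\ell}\le I_\ell\sum_{u<n}\mathbb P_\gamma(S_{\gamma+u}=1)$. Apply (2.4) and average over $\gamma$.

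(b) Take a law satisfying (2.2), and fix $s\in\{1,\dots,n\}$. Insert $r$ new slots before every old slot whose index is congruent to $s$ modulo $n$. In each inserted stretch, take the first $\lfloor\beta_\ell r\rfloor$ observations and do not use them for control. The new law satisfies (2.2).

Every window of $n+r$ slots contains $n$ consecutive old slots and exactly $\lfloor\beta_\ell r\rfloor$ inserted samples. If its first old slot has index $\gamma$, its $V$ equals $V_{\gamma,\ell}+I_\ell\lfloor\beta_\ell r\rfloor$. The index $\gamma$ arises from $r+1$ windows if $\gamma\equiv s$, and from one window otherwise. Averaged over $s$, all indices have the same multiplicity $1+r/n$. So for some $s$, the limit superior in (4.3) increases by at least $I_\ell\lfloor\beta_\ell r\rfloor$. ∎

*Proof of Lemma 4.3.* (a) With probability $\delta/(1+\delta)$, replace the segment law by the one that takes no observations. Run i.i.d. copies one after another. By the strong law, almost every realization is a sampling law satisfying (2.2). Windows that cross a segment boundary have $V\ge0$. Hence the limit superior in (4.3) is at least the original mean value divided by $1+\delta$.

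(b) Choose a sampling law and an integer $R$ such that, over the first $Rm$ slots, the average of $V_{\gamma,\ell}$ is at least $(1-\delta/2)\Phi_\ell(n)$ and the expected sampling rate is at most $(1+\delta/2)\beta_\ell$. Draw $\nu$ uniformly from $\{0,m,\dots,(R-1)m\}$, and draw the sensor's history up to $\nu$ from $\mathbb P_\infty$. The continuation over the next $m$ slots is a random segment law.

For $\gamma>\nu$, Jensen's inequality gives
$$\mathbb E_\infty\big[-\log\mathbb E_\infty(e^{-J_{\gamma,\ell}}\mid\mathcal F_\nu)\big]\ge V_{\gamma,\ell}.$$
Discarding the windows that cross the end of the segment loses at most $I_\ell n^2/m$ in value. Finally, keep this law with probability $(1-\delta)/(1+\delta/2)$, and take no observations otherwise. The bounds follow, since $(1-\delta/2)(1-\delta)/(1+\delta/2)\ge1-2\delta$. ∎

## 9. CONCLUSIONS

Under (A1)–(A3) and the constraints (2.1), locally controlled skipping is free to first order exactly when $L_{\rm eff}=o(|\log\alpha|)$. Beyond that range the delay grows by a constant factor, whatever the messages and the fusion rule. For Lorden's criterion, Theorem 6.2 identifies this factor, and binary messages attain it.

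We have not determined the exact factor for Pollak's criterion when skipping is not free, nor a closed form for $\Phi_\ell$ in general. The sampling laws in Theorem 6.2 come from an existence argument. Also, our policies transmit in every slot, whereas DE-All transmits rarely before the change.
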